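# Tight Evidence Bounds for Social Learning with Multinomial Uncertain Models under Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In social learning with uncertain models, agents replace unknown likelihoods by Bayesian predictions built from finite training data. The designer chooses a prior and, for continuous data, a grid. This paper determines what these choices can achieve, measured by the worst-case probability that the limiting beliefs fail to rank the true hypothesis first. Consider $K\ge4$ categories and two hypotheses that are $\varepsilon$ apart in total variation at every agent, with $\varepsilon$ small. We prove that every prior needs $\Omega(K/\varepsilon^2)$ training samples per agent and hypothesis, whatever the number of agents, and that the uniform prior attains this order. Below this level, any fixed common prior has an instance on which a growing network prefers the wrong hypothesis with probability tending to one. By comparison, a single agent running an identity test needs $O(\sqrt K/\varepsilon^2)$ samples. We then consider $\beta$-Hölder densities on $[0,1]^d$ that may vanish, with $\beta\le1$, and networks of size polynomial in $1/\varepsilon$. The optimum over all priors and all shared, data-independent rectilinear grids is $\Theta(\varepsilon^{-2-d/\beta})$ samples, and a uniform grid attains it.

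## I. Introduction

Non-Bayesian social learning lets a network identify an unknown state by combining private observations with the beliefs of neighbors [2], [3]. The classical rules require an exact likelihood for each hypothesis. Hare, Uribe, Kaplan and Jadbabaie removed this requirement with *uncertain models* [4]. These divide a predictive distribution fitted to the training data, or *prior evidence*, by that of a *model of complete ignorance*.

In [1], the same authors identified the limiting beliefs for general parametric families and showed that the network learns as the evidence grows without bound. They handled nonparametric data by counting samples in the cells of a rectilinear grid. They left open how fine the grid should be and whether it should be uniform. Their results also leave open how much evidence is needed, and whether a better prior or a larger network would reduce it.

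Outside this framework, classification from training sequences is well studied [5], [6], [7]. An unlimited observation stream reveals the true distribution, so an identity test on $K$ categories succeeds with $O(\sqrt K/\varepsilon^2)$ training samples [8], [9]. Two samples per hypothesis even suffice in a large enough network, if the agents average the unbiased squared loss of [10].

The closest negative results concern particular procedures. The generalized likelihood ratio test can be inconsistent when the alphabet grows linearly with the sample size [6]. The plug-in entropy estimator needs a linear number of samples [11], and Jiao, Venkat, Han and Weissman proved the same for estimators based on symmetric Dirichlet priors [12]. The optimal entropy estimators need order $K/\log K$ samples [13], [14]. We know of no earlier tight bound for belief ranking that covers all priors, or that holds uniformly in the size of the network.

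This work makes three contributions.

1. For $K\ge4$ and small $\varepsilon$, the best prior needs $\Theta(K/\varepsilon^2)$ samples per agent, for every network size. The lower bound allows hierarchical priors, priors tuned to the problem parameters, and priors that couple the agents.
2. Non-Bayesian models of ignorance can gain a factor $\log K$ for one agent and fixed $\varepsilon$. With $m$ agents they cannot gain a fixed positive power of $mK$.
3. For Hölder densities and networks of polynomial size, we find the optimal order of the grid size. We also show that unequal spacing, fixed in advance, gains at most a constant factor.

The main argument uses the convexity of the log marginal likelihood in the counts. We build two families of distributions such that the one with higher entropy produces the more dispersed counts. Every prior then misjudges the difference between their entropies, and averaging over agents does not remove this bias. The coupling is a mean-preserving spread in the sense of [15]. For nonconvex models and very fine grids we also use moment matching, following [13], [14], and low-mass bumps, as in [16].

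Section II formulates the problem, and Section III states a general lower bound. Sections IV and V apply it to categorical data and to grids. Section VI concludes, and the appendices contain the longer proofs.

**Notation:** Bold symbols collect quantities over the agents, who are indexed by $i$. For a probability vector $p$ and counts $r$, we write $p^r=\prod_kp_k^{r_k}$. Total variation distance is $\mathrm{TV}$, the $\ell_1$ norm of a vector $v$ is $|v|$, and logarithms are natural. The letters $c,C$ denote positive constants that may change between occurrences.

## II. Problem Formulation

### A. Classification with Finite Prior Evidence

There are $m$ agents and two hypotheses, the true state $\theta^*$ and an alternative $\theta$. The sample space is partitioned into $K$ cells. The partition is shared by the agents and fixed before any data arrive. For categorical data, the cells are the categories. We write $p,q$ for the cell probabilities of distributions $P,Q$.

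Given a class $\mathcal F$ of distributions, an *instance* is a list of pairs $P^i,Q^i\in\mathcal F$ with
$$\mathrm{TV}(P^i,Q^i)\ge\varepsilon\quad\text{for every } i.$$
Agent $i$ holds the cell counts $r^i$ of $n\ge1$ samples from $P^i$ as evidence for $\theta^*$. It holds the counts $\tilde r^i$ of $n$ samples from $Q^i$ as evidence for $\theta$. It then observes an i.i.d. stream from $P^i$. All samples are independent.

Agent $i$ has a prior $F^i$ with full support on the simplex. If $o_t$ denotes the counts of its first $t$ observations, its uncertain likelihood ratio for a hypothesis with evidence $r$ is
$$\Lambda^i(t)=\frac{\int\pi^{r+o_t}\,dF^i(\pi)}{\int\pi^{r}\,dF^i(\pi)\int\pi^{o_t}\,dF^i(\pi)}.$$
The beliefs in that hypothesis start at one and follow the rule of [1],
$$\mu^i_t=\frac{\Lambda^i(t)}{\Lambda^i(t-1)}\prod_j(\mu^j_{t-1})^{A_{ij}},$$
where $A$ is primitive and doubly stochastic. By [1, Theorems III.2 and IV.1], the beliefs reach a common limit $\mu_\infty$ with
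$$m\log\mu_\infty(\theta^*)=S_{\mathbf p}(\mathbf r),\qquad m\log\mu_\infty(\theta)=S_{\mathbf p}(\tilde{\mathbf r}),\tag{1}$$
where
$$S_{\mathbf p}(\mathbf r)=\sum_{i,k}r^i_k\log p^i_k-h(\mathbf r),\tag{2}$$
$$h(\mathbf r)=\sum_i\log\int\pi^{r^i}dF^i(\pi).\tag{3}$$

All our results concern the quantities in (1). The regularity conditions of [1] are not needed for (1) when $p^i$ and $q^i$ have the same support, as in all our lower-bound instances. Indeed, posterior consistency [17] gives $\Lambda^i(t)\to(p^i)^r/\int\pi^rdF^i>0$. The logarithmic increments therefore vanish, and the geometric convergence of $A^t$ yields (1).

### B. Models of Complete Ignorance as Normalizers

The prior enters (2) only through $h$. We call any real function $h$ of the count array a *normalizer*. It may depend on $m,n,\varepsilon$ and the partition. A normalizer is *convex* if
$$2h(\mathbf r)\le h(\mathbf r^+)+h(\mathbf r^-)\quad\text{whenever}\quad\mathbf r^++\mathbf r^-=2\mathbf r.$$

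By Cauchy–Schwarz, (3) is convex for every choice of priors. The same holds for a joint prior over all agents. Maximized and penalized log-likelihoods are also convex, being suprema of affine functions. General normalizers cover, in addition, any correction of the initial beliefs by a function of each hypothesis's own evidence.

The worst-case error of $h$ is
$$\mathrm{err}(h)=\sup_{\text{instances}}\Pr\big[S_{\mathbf p}(\tilde{\mathbf r})\ge S_{\mathbf p}(\mathbf r)\big].$$
On this event, no threshold on the beliefs accepts $\theta^*$ and rejects $\theta$. Our lower bounds therefore also apply to the threshold test of [4], however a common threshold is chosen.

## III. A General Lower Bound for Uncertain Models

Our instances consist of many light pairs of components and one heavy component. Throughout, the lower bounds assume $\varepsilon\le1/24$.

A *layout with $J\ge1$ pairs* consists of:

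- distributions $\phi_{j,+},\phi_{j,-}$ for $j\le J$, and a distribution $U$, such that no cell has positive probability under two of them;
- a function $\xi$ whose law under $U$ is symmetric, is supported in $[-1,1]$, and satisfies $\mathbb E_U|\xi|\ge1/3$.

The layout is *atomic* if each $\phi_{j,\pm}$ is carried by a single cell. Let $dU'=(1+12\varepsilon\xi)\,dU$. For $v\in\mathbb R_+^{2J}$ with $|v|\le1/2$, put
$$P_v=\sum_{j,\pm}v_{j,\pm}\phi_{j,\pm}+(1-|v|)U,\qquad P'_v=\sum_{j,\pm}v_{j,\pm}\phi_{j,\pm}+(1-|v|)U'.$$
For any two such vectors, the symmetry of $\xi$ gives
$$\mathrm{TV}(P_v,P'_{v'})\ge\tfrac12\,\mathbb E_U\big|\,|v'|-|v|-12\varepsilon(1-|v'|)\xi\,\big|\ge6\varepsilon(1-|v'|)\,\mathbb E_U|\xi|\ge\varepsilon.\tag{4}$$

**Proposition III.1.** *For each integer $L\ge16$ there is a constant $C_L$ with the following property. Suppose that $\tau>0$ satisfies*
$$\tau\le\frac1{2L},\qquad C_L\,n\varepsilon^2\le J\tau\le\frac n{4L}.\tag{5}$$
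*Suppose also that a layout with $J$ pairs has $P_v,P'_v\in\mathcal F$ for all $v\in\mathcal V=[\tau/(8n),L\tau/n]^{2J}$.*

*(a) If the layout is atomic, then $\mathrm{err}(h)>1/7$ for every $m$ and every convex $h$.*

*(b) If $C_L\,mJ\tau^{L+1}\le1$, then $\mathrm{err}(h)>1/7$ for every $h$.*

*(c) If the layout is atomic, $m=1$ and $h$ is convex, then some instance formed by a $P_v$ and a $P'_{v'}$ with $v,v'\in\mathcal V$ satisfies $\mathbb E[S_p(\tilde r)-S_p(r)]\ge J\tau/C_L$.*

The proof is in Appendix A. Its idea is as follows. A rule that ranks nearby hypotheses correctly must give the true hypothesis nearly the same score under every $P_v$. Hence $h$ must track $-n$ times the entropy, up to an additive constant.

Splitting a pair unevenly lowers the entropy in proportion to the mass of the pair. If the direction of the split is random, however, the counts reveal it only when two samples land in the pair. This happens with probability proportional to the squared mass. Skewing many light pairs can therefore lower the entropy more than skewing a few heavier pairs, while spreading the counts less. A convex $h$ orders these two situations the wrong way.

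## IV. Non-Bayesian Social Learning with Multinomial Uncertain Models

In this section, $\mathcal F$ is the set of all distributions on $K$ categories.

### A. The Evidence Required by the Best Prior

**Theorem IV.1.** *There is an absolute constant $c>0$ such that the following holds when $K\ge4$, $\varepsilon\le c$ and $n\le cK/\varepsilon^2$.*

*(a) For every $m$ and every convex normalizer, and in particular for every choice of priors, $\mathrm{err}(h)>1/7$.*

*(b) Fix any prior. There are positive vectors $p,q$ with $\mathrm{TV}(p,q)\ge\varepsilon$ such that, if all agents use this prior and face this pair, then*
$$\lim_{m\to\infty}\Pr\big[\mu_\infty(\theta)\ge e^{c\min(n,K)}\mu_\infty(\theta^*)\big]=1.$$

*Proof.* Take $J=\lfloor K/2\rfloor-1\ge K/5$, and let the $\phi_{j,\pm}$ be distinct point masses. Let $U$ be uniform on the remaining two or three categories, with $\xi=(1,-1)$ or $(1,0,-1)$.

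Set $L=16$ and $\tau=\min\{1/32,\,n/(64J)\}$. Then $J\tau\ge\min\{K/160,\,n/64\}$, so (5) holds for small $c$. Part (a) follows from Proposition III.1(a).

For (b), give every agent the pair from Proposition III.1(c). By (1), $\log(\mu_\infty(\theta)/\mu_\infty(\theta^*))$ is an average of $m$ bounded i.i.d. variables with mean at least $J\tau/C_{16}$. The law of large numbers completes the proof. ∎

The uniform prior used in [1] matches this bound.

**Theorem IV.2.** *If every agent uses the uniform prior and $n\ge20K/\varepsilon^2$, then $\mathrm{err}(h)\le e^{-mn\varepsilon^2/5}$.*

The proof is in Appendix B. Together, the two theorems locate a transition at $n\asymp K/\varepsilon^2$. Above it, adding agents drives the worst-case error of the uniform prior to zero. Below it, adding agents drives the worst-case error of every fixed common prior to one, although every agent is informative.

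### B. Models of Ignorance That Are Not Bayesian

**Theorem IV.3.** *Let $K\ge4$.*

*(a) For each $\eta>0$ there is $c_\eta>0$ such that every normalizer has $\mathrm{err}(h)>1/7$ when $\varepsilon\le c_\eta$ and $n\le c_\eta K\varepsilon^{-2}(mK)^{-\eta}$.*

*(b) For $m=1$, some normalizer has $\mathrm{err}(h)\le1/10$ when*
$$n\ge C\Big(\frac K{\varepsilon^2\log K}+\frac{\log^2K}{\varepsilon^4}\Big),$$
*where $C$ is an absolute constant.*

*Proof.* For (a), keep the preceding layout and choose $L\ge\max\{16,1/\eta\}$. Set
$$\tau=\min\Big\{\frac1{2L},\ \frac n{4LJ},\ (C_LmJ)^{-1/(L+1)}\Big\}.$$
Then $J\tau\ge c\min\{n,K(mK)^{-\eta}\}$, and Proposition III.1(b) applies.

For (b), we use [14, Theorem 1]. For $n\ge CK/\log K$, it gives an entropy estimator $\hat H$ whose mean squared error is $O\big((K/(n\log K))^2+(\log^2K)/n\big)$ for every distribution on $K$ categories. Take $h=-n\hat H$.

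The log-probability of one sample has variance $O(\log^2K)$. By Chebyshev's inequality, with probability at least $0.95$ both $|S_p(r)|$ and $|S_q(\tilde r)|$ are below $n\varepsilon^2/4$.

Now $S_p(\tilde r)=S_q(\tilde r)-Z$, where $Z=\log(q^{\tilde r}/p^{\tilde r})$. The standard inequality
$$\Big(\sum_k\sqrt{p_kq_k}\Big)^2\le1-\mathrm{TV}(p,q)^2\le e^{-\varepsilon^2}\tag{6}$$
gives $\mathbb Ee^{-Z/2}\le e^{-n\varepsilon^2/2}$. Hence $\Pr[Z\le n\varepsilon^2/2]\le e^{-n\varepsilon^2/4}\le0.05$. Outside the two exceptional events the ranking is correct. ∎

For fixed small $\varepsilon$ and large $K$, part (b) beats every prior by a factor of order $\log K$. Theorem IV.1(a) is therefore false without convexity, and general lower bounds for entropy estimation cannot imply it.

## V. Grid Design in the Nonparametric Framework

Fix $d\ge1$, $0<\beta\le1$ and $H\ge40$. In this section, $\mathcal F$ consists of the densities on $[0,1]^d$ that satisfy
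$$|f(x)-f(y)|\le H\|x-y\|_\infty^\beta.$$
The separation $\varepsilon$ is measured between the densities, before binning. A *rectilinear grid* partitions each axis into finitely many intervals, and its cells are their products.

The first result describes the effect of refining a uniform grid.

**Theorem V.1.** *There is $c=c(d,\beta)>0$ such that, for $\varepsilon\le c$, every $m$, and the uniform grid with $G^d$ cells, the following hold.*

*(a) If $G\le(400\varepsilon)^{-1/\beta}$, then $\mathrm{err}(h)\ge1/2$ for every $n$ and every normalizer.*

*(b) If $(400\varepsilon)^{-1/\beta}\le G\le c\,\varepsilon^{-2/\beta}$ and $n\le cG^d/\varepsilon^2$, then $\mathrm{err}(h)>1/7$ for every convex normalizer.*

*(c) If $G\ge(2H/\varepsilon)^{1/\beta}$ and $n\ge80G^d/\varepsilon^2$, then the uniform prior has $\mathrm{err}(h)\le e^{-mn\varepsilon^2/20}$.*

In the experiments of [1], coarse grids failed to separate the hypotheses, and the finest grid needed more evidence than an intermediate one. Theorem V.1 shows that, in the worst case, no prior removes either effect.

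The second result allows arbitrary spacing and any number of cells.

**Theorem V.2.** *For each $\alpha>0$ there is $c=c(\alpha,d,\beta)>0$ with the following property. If $\varepsilon\le c$, $m\le\varepsilon^{-\alpha}$ and*
$$n\le c\,\varepsilon^{-2-d/\beta},$$
*then $\mathrm{err}(h)>1/7$ for every rectilinear grid and every convex normalizer.*

Both theorems are proved in Appendix C. By Theorem V.1(c), the uniform grid with $G=\lceil(2H/\varepsilon)^{1/\beta}\rceil$ and the uniform prior attain the order in Theorem V.2. An identity test on the same grid needs only $O(\varepsilon^{-2-d/(2\beta)})$ samples. In this setting, the best-tuned uncertain model thus needs more evidence than that test by a factor of order $\varepsilon^{-d/(2\beta)}$.

## VI. Conclusion and Future Work

For $K\ge4$ categories and small separation, the uniform prior is minimax optimal among all priors up to a constant factor, and cooperation does not lower the order of the evidence that each agent needs. For the Hölder classes above and networks of polynomial size, a uniform grid is optimal in the same sense among fixed rectilinear grids. Reaching the testing rates requires changing the logarithmic score in (2).

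The hard instances contain cells of probability $O(1/n)$, so classes bounded away from zero may behave differently. Grids chosen from the evidence, such as the Voronoi cells suggested in [1], are not covered. We also leave open whether Theorem V.2 holds for networks of superpolynomial size.

## Appendix A: Proof of Proposition III.1

Write $\Gamma=J\tau$. In this appendix, $c_0$ and $C$ depend only on $L$, and $C_L$ is chosen last. We first construct two distributions on $\mathcal V$, called ensembles $0$ and $1$.

**Types.** We use a probability distribution $g$ on $\{1,\dots,L\}$ and two sets of types $\mathcal A_0,\mathcal A_1$.

- For parts (a) and (c), take $g(1)=8/11$, $g(4)=1/11$, $g(16)=2/11$, with $\mathcal A_0=\{1\}$ and $\mathcal A_1=\{4\}$.
- For part (b), take $g(a)\propto\binom La/a$, with $\mathcal A_0$ the odd types and $\mathcal A_1$ the even types.

The finite-difference identity
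$$\sum_{a=1}^L(-1)^{a-1}\binom Laa^{k-1}=\begin{cases}1,&k=1,\\0,&2\le k\le L\end{cases}\tag{7}$$
shows that the second choice satisfies
$$g_*:=\sum_{a\in\mathcal A_0}a\,g(a)-\sum_{a\in\mathcal A_1}a\,g(a)>0.$$
The first choice has $g_*=4/11$.

**Masses.** Independently for each agent and each pair $j$, draw a type $a_j\sim g$ and an independent uniform sign $\sigma_j$. Set
$$x_j=a_j\tau/n,\qquad w_j=x_j\prod_{l<j}(1-x_l).$$
In ensemble $e\in\{0,1\}$, let
$$v_{j,\pm}=\begin{cases}w_j\,(1/2\pm\sigma_j/4),&a_j\in\mathcal A_e\quad\text{(a skewed pair)},\\ w_j/2,&\text{otherwise.}\end{cases}$$
By (5), $\sum_jx_j\le1/4$. Hence $x_j/2\le w_j\le x_j$ and $v\in\mathcal V$. The agent then draws $n$ samples from $P_v$.

Let $\bar p$ be the vector of cell masses of $(\tau/n)\sum_{j,\pm}\phi_{j,\pm}+U$. When $p^i$ comes from $P_{v^i}$, we write
$$S_{\mathbf p}(\mathbf r)=\mathcal L(\mathbf v,\mathbf r)-\bar h(\mathbf r),\qquad\mathcal L(\mathbf v,\mathbf r)=\sum_{i,k}r^i_k\log\frac{p^i_k}{\bar p_k},\tag{8}$$
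with sums over the support of $\bar p$. The function $\bar h$ differs from $h$ by a fixed linear function, so it is convex whenever $h$ is.

The first lemma shows that the log-likelihood is larger in ensemble $0$.

**Lemma A.1.** *We have $\mathbb E_0\mathcal L-\mathbb E_1\mathcal L\ge c_0m\Gamma$ for some $c_0>0$. In both ensembles, $\operatorname{Var}\mathcal L\le Cm\Gamma$.*

*Proof.* By independence it suffices to treat one agent. The conditional mean of $\mathcal L$ given $v$ is
$$M(v)=n\sum_{j,\pm}v_{j,\pm}\log\frac{nv_{j,\pm}}\tau+n(1-|v|)\log(1-|v|).$$
Skewing pair $j$ adds $\kappa nw_j$ to $M$, where $\kappa=\frac34\log\frac32+\frac14\log\frac12>0$. Since $a_j$ is independent of the earlier types,
$$\mathbb E_0M-\mathbb E_1M=\kappa\tau g_*\sum_j\mathbb E\prod_{l<j}(1-x_l)\ge\kappa g_*\Gamma/2.$$

Given $v$, each sample contributes a term in $[-\log8,\log L]$ with probability $|v|$, and contributes $\log(1-|v|)$ otherwise. The conditional variance is therefore at most $Cn|v|\le C\Gamma$.

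On $\mathcal V$, the partial derivatives of $M$ are bounded by $Cn$. Changing $(a_j,\sigma_j)$ moves each coordinate of pair $j$ by at most $L\tau/n$. It multiplies the later coordinates by a factor within $2L\tau/n$ of one. Thus $v$ moves by at most $3L\tau/n$ in $\ell_1$, and $M$ moves by at most $C\tau$. The Efron–Stein inequality gives $\operatorname{Var}M\le CJ\tau^2\le C\Gamma$. ∎

The second lemma shows that the normalizer cannot compensate for this gap.

**Lemma A.2.** *There is a coupling of count arrays $\mathbf r^0,\mathbf r^+,\mathbf r^-$, where $\mathbf r^0$ has its law in ensemble $0$ and each of $\mathbf r^\pm$ has its law in ensemble $1$, with the following property.*

*(i) For the first choice of types and an atomic layout, $\mathbf r^++\mathbf r^-=2\mathbf r^0$ always.*

*(ii) For the second choice of types, $\mathbf r^+=\mathbf r^-=\mathbf r^0$ except with probability at most $CmJ\tau^{L+1}$.*

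*Proof.* We couple the agents independently, so fix one agent. Let $T_j$ be the number of its samples in pair $j$, and let $X_j$ be the number from $\phi_{j,+}$. The vector $(T_j)$ has the same law in both ensembles, and we use one copy of it.

Since $1-|v|=\prod_j(1-x_j)$, the likelihood of $(T_j)$ given the types is proportional to
$$\prod_jx_j^{T_j}(1-x_j)^{n_j},\qquad n_j=n-T_1-\dots-T_j.$$
Given $(T_j)$, the types are therefore independent, with laws
$$\rho_j(a)\propto g(a)\,a^{T_j}(1-a\tau/n)^{n_j}.\tag{9}$$
The last factor lies in $[1/2,1]$, because $L\tau\le1/2$.

Let $\mathsf B_T=\mathrm{Bin}(T,\frac12)$ and $\mathsf S_T=\frac12\mathrm{Bin}(T,\frac14)+\frac12\mathrm{Bin}(T,\frac34)$. Given $(T_j)$, the $X_j$ are independent. Dropping the index $j$, the law of $X$ in ensemble $e$ is
$$\nu_e=\mathsf B_T+\rho(\mathcal A_e)(\mathsf S_T-\mathsf B_T).$$
For $T\le1$ we have $\mathsf S_T=\mathsf B_T$, and all three arrays use the same $X$. Assume from now on that $T\ge2$.

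*Part (i).* By (9),
$$\frac{\rho(4)}{\rho(1)}\ge\frac{4^T}{16}\ge1,\qquad\frac{\rho(16)}{\rho(4)}\ge4^T.$$
Thus $\nu_1-\nu_0=\lambda(\mathsf S_T-\mathsf B_T)$ with $0\le\lambda\le\rho(4)$. For integers $k$, define
$$\Psi(k)=\mathbb E_{\mathsf S_T}(X-k)_+-\mathbb E_{\mathsf B_T}(X-k)_+.$$
The binomial expectation of a convex function is convex in the success probability, so $\Psi\ge0$. Both laws have mean $T/2$, so $\Psi\le T/2$ and $\Psi(k)=0$ unless $0<k<T$. Taking second differences gives
$$\Psi(k+1)-2\Psi(k)+\Psi(k-1)=\mathsf S_T(k)-\mathsf B_T(k).$$
Pairs of type $16$ are never skewed. Hence, for $0\le k\le T$,
$$2\lambda\Psi(k)\le\rho(4)\,T\le\rho(16)\,2^{-T}\le\nu_0(k).$$

Draw $X\sim\nu_0$. Given $X=k$, let $D$ equal $+1$ and $-1$ with probability $\lambda\Psi(k)/\nu_0(k)$ each, and let $D=0$ otherwise. The last display shows that these probabilities are valid. For either sign,
$$\Pr[X\pm D=k]=\nu_0(k)+\lambda\big(\Psi(k+1)-2\Psi(k)+\Psi(k-1)\big)=\nu_1(k).$$

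Do this independently for every pair. Use $X_j$ in $\mathbf r^0$ and $X_j\pm D_j$ in $\mathbf r^\pm$, with the same samples from $U$ in all three arrays. In an atomic layout, $X_j$ and $T_j-X_j$ are cell counts, so $\mathbf r^++\mathbf r^-=2\mathbf r^0$.

*Part (ii).* Let $2\le T\le L$. The normalizing constant in (9) is at least $1/2$. Expand $(1-a\tau/n)^{n_j}$ in powers of $a$. The coefficient of $a^l$ has absolute value at most $\tau^l$. By (7), the terms with $T+l\le L$ cancel in $\rho(\mathcal A_0)-\rho(\mathcal A_1)$. Consequently,
$$\mathrm{TV}(\nu_0,\nu_1)\le2\sum_{l>L-T}\tau^lL^{T+l}\le C\tau^{L+1-T}.$$

Also, $\Pr[T_j\ge T]\le(L\tau)^T$ for every $T$. Sum over $2\le T\le L$, and count $T_j>L$ as a failure. A maximal coupling of $\nu_0$ and $\nu_1$ then fails with probability at most $C\tau^{L+1}$ per pair.

Given all $T_j$ and $X_j$, the cell counts have the same law in both ensembles, so we take them equal when no pair fails. Set $\mathbf r^-=\mathbf r^+$, and take a union bound over the $mJ$ pairs. ∎

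Next, we connect the members of the family by short steps. Fix an even integer $N$. For $\mathbf v,\mathbf v'\in\mathcal V^m$, call the lists $\mathbf P_{\mathbf v}$ and $\mathbf P'_{\mathbf v'}$ *adjacent* if
$$\|\mathbf v-\mathbf v'\|_\infty\le\frac{L\tau}{nN}.$$
By (4), adjacent lists form an instance in either order. Any two unprimed lists are joined by $N$ adjacent steps: divide the segment between their parameters equally, and alternate primed and unprimed lists.

Let $\mathbf P,\mathbf Q$ be adjacent, in either order. The light components contribute at most
$$2J\Big(\frac{L\tau}{nN}\Big)^2\frac{8n}\tau=\frac{16L^2\Gamma}{nN^2}$$
to $\chi^2(Q^i\|P^i)$. On the heavy component, both densities with respect to $U$ are at least $1/4$, and they differ by at most $2L\Gamma/(nN)+12\varepsilon$. Using $\Gamma\le n$ and data processing, we obtain
$$n\,\chi^2(q^i\|p^i)\le b:=C\Big(\frac\Gamma{N^2}+n\varepsilon^2\Big).\tag{10}$$

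Let $Y(\mathbf P)$ denote $S_{\mathbf p}(\mathbf r)$ with $\mathbf r$ drawn from $\mathbf P$. The last lemma shows that correct ranking makes this score nearly constant over the family.

**Lemma A.3.** *Suppose $\mathrm{err}(h)\le1/7$, and put $\Delta=(N+2)(mb+7)$. There is a number $y$ such that, for every $\mathbf v\in\mathcal V^m$,*
$$\Pr[Y(\mathbf P_{\mathbf v})\ge y+\Delta]\le0.288,\qquad\Pr[Y(\mathbf P_{\mathbf v})\le y-\Delta]\le0.288.$$

*Proof.* For adjacent $\mathbf P,\mathbf Q$ we have
$$S_{\mathbf p}(\tilde{\mathbf r})=Y(\mathbf Q)-Z,\qquad Z=\sum_{i,k}\tilde r^i_k\log\frac{q^i_k}{p^i_k}.$$
By (10), $\mathbb Ee^Z=\prod_i(1+\chi^2(q^i\|p^i))^n\le e^{mb}$. With $z=mb+7$, Markov's inequality gives
$$\Pr[Y(\mathbf Q)\ge Y(\mathbf P)+z]\le\tfrac17+e^{-7}<0.144,\tag{11}$$
where the two scores are independent.

Fix a median $\operatorname{med}(\mathbf P)$ of each $Y(\mathbf P)$. Adjacent medians differ by less than $z$, since otherwise the probability in (11), in one of the two orders, would be at least $1/4$. Independence and (11) also give
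$$\Pr[Y(\mathbf Q)\ge\operatorname{med}(\mathbf P)+z]\le0.288,\qquad\Pr[Y(\mathbf P)\le\operatorname{med}(\mathbf Q)-z]\le0.288.$$

Let $y$ be the median for one fixed unprimed list. Every $\mathbf P'_{\mathbf v}$ is within $N+1$ steps of that list, so $|\operatorname{med}(\mathbf P'_{\mathbf v})-y|\le(N+1)z$. Apply the last display to $\mathbf P_{\mathbf v}$ and $\mathbf P'_{\mathbf v}$ in both orders. ∎

*Proof of Proposition III.1.* Choose $N$ large in terms of $L$, and then choose $C_L$ large. By (5) and (10), we can ensure that
$$4(N+2)\,b\le c_0\Gamma/2.\tag{12}$$

*Parts (a) and (b).* First suppose that $mn\varepsilon^2\le1/1152$. Give every agent a pair $(P_v,P'_v)$, for which $\chi^2(P'_v\|P_v)\le144\varepsilon^2$. By Pinsker's inequality, the laws of $\mathbf r$ and $\tilde{\mathbf r}$ are within $\sqrt{72mn\varepsilon^2}\le1/4$ in total variation. Equal laws would give error at least $1/2$ by symmetry, so the error is at least $1/4$.

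We may thus assume that $mn\varepsilon^2>1/1152$, and hence $m\Gamma\ge C_L/1152$. For large $C_L$, (12) then gives $4\Delta<c_0m\Gamma$.

Suppose that $\mathrm{err}(h)\le1/7$. Take the coupling of Lemma A.2. Draw $\mathbf v^0,\mathbf v^+,\mathbf v^-$ from their conditional laws given the respective counts, in the respective ensembles. Denote the resulting values in (8) by $Y^0,Y^\pm$ and $\mathcal L^0,\mathcal L^\pm$. Consider three events.

1. $Y^0<y+\Delta$ and $Y^\pm>y-\Delta$. By Lemma A.3, applied conditionally on each parameter, this fails with probability at most $3\times0.288=0.864$.
2. Each of $\mathcal L^0,\mathcal L^\pm$ is within $c_0m\Gamma/4$ of its mean. By Lemma A.1, this fails with probability at most $C/(m\Gamma)$, which is at most $0.05$ for large $C_L$.
3. $2\bar h(\mathbf r^0)\le\bar h(\mathbf r^+)+\bar h(\mathbf r^-)$. In part (a), this always holds by convexity. In part (b), it fails with probability at most $C/C_L\le0.05$.

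The failure probabilities sum to less than one, so the three events can occur together. In that case,
$$4\Delta\ge2Y^0-Y^+-Y^-\ge2\mathcal L^0-\mathcal L^+-\mathcal L^-\ge c_0m\Gamma,$$
which is a contradiction.

*Part (c).* Let $R(P)=\mathbb EY(P)$. Lemma A.2(i) and convexity give $\mathbb E_0\bar h\le\mathbb E_1\bar h$. With Lemma A.1, this yields
$$\mathbb E_0R(P_v)-\mathbb E_1R(P_v)\ge c_0\Gamma.$$
Some two unprimed members of the family therefore differ in $R$ by at least $c_0\Gamma$. On the chain joining them, some adjacent $P,Q$ satisfy $R(Q)-R(P)\ge c_0\Gamma/N$. Using $D_{KL}\le\chi^2$, (10) and (12),
$$\mathbb E[S_p(\tilde r)-S_p(r)]=R(Q)-R(P)-nD_{KL}(q\|p)\ge\frac{c_0\Gamma}N-b\ge\frac{c_0\Gamma}{2N}.$$
This is at least $\Gamma/C_L$ for large $C_L$. ∎

## Appendix B: Proof of Theorem IV.2

We use the following result.

**Lemma B.1** ([18, Theorem I.3]). *If $r$ holds the counts of $n$ samples from $p$ on $K$ categories, then for $0\le\lambda<1$,*
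$$\mathbb E\exp\big(\lambda nD_{KL}(r/n\,\|\,p)\big)\le(1-\lambda)^{-(K-1)}.$$

*Proof of Theorem IV.2.* Under the uniform prior, the score of one agent is $\log p^r-\sum_k\log r_k!$ plus a constant. By Stirling's bounds, every integer $x\ge0$ satisfies
$$\log x!=x\log x-x+\tfrac12\log(1+x)+\vartheta_x,\qquad0\le\vartheta_x\le1.$$

Let $V=nD_{KL}(r/n\|p)$. The map $x\mapsto\log(1+x^2)$ is $1$-Lipschitz, and $\sum_k(\sqrt{r_k}-\sqrt{np_k})^2\le V$. Hence
$$\frac12\sum_k\big|\log(1+r_k)-\log(1+np_k)\big|\le\frac12\sqrt{KV}\le\frac{K+V}4.$$
For a constant $s_p$ that does not depend on $r$, it follows that
$$s_p-\tfrac54V-\tfrac54K\le S_p(r)\le s_p-\tfrac34V+\tfrac14K.\tag{13}$$

Put $V_i=nD_{KL}(r^i/n\|p^i)$ and $W_i=nD_{KL}(\tilde r^i/n\|q^i)$. Jensen's inequality and (6) give
$$nD_{KL}(\tilde r^i/n\|p^i)+W_i\ge-2n\log\sum_k\sqrt{p^i_kq^i_k}\ge n\varepsilon^2.$$
By (13), an error implies
$$\tfrac34\sum_i(n\varepsilon^2-W_i)\le\tfrac54\sum_iV_i+\tfrac32mK,$$
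and hence $\sum_i(V_i+W_i)\ge m(0.6n\varepsilon^2-1.2K)$.

Lemma B.1 with $\lambda=1/2$ bounds the probability of this event by
$$4^{mK}e^{-m(0.3n\varepsilon^2-0.6K)}\le e^{-m(0.3n\varepsilon^2-2K)}\le e^{-mn\varepsilon^2/5}.\qquad∎$$

## Appendix C: Proofs of Theorems V.1 and V.2

Put $\delta=(400\varepsilon)^{1/\beta}$, with $\varepsilon$ small. The first lemma disposes of coarse grids.

**Lemma C.1.** *Suppose that, on some axis, the grid intervals of length at least $\delta$ have total length at least $1/100$. Then $\mathrm{err}(h)\ge1/2$ for all $m$, $n$ and $h$.*

*Proof.* On each such interval $[x_0,x_0+\ell]$, let $\psi(x)=\delta^\beta\sin(2\pi(x-x_0)/\ell)$. Let $\psi=0$ elsewhere. Then
$$|\psi(x)-\psi(y)|\le\min\{2\delta^\beta,\,2\pi\delta^{\beta-1}|x-y|\}\le2\pi|x-y|^\beta.$$
Regard $\psi$ as a function of that coordinate. The densities $1$ and $1+\psi$ lie in $\mathcal F$, and their total variation distance is at least $\delta^\beta/(100\pi)\ge\varepsilon$. Their cell probabilities coincide, so the error is at least $1/2$ by symmetry. ∎

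The second lemma builds a layout. A *box* is a rectangle in $[0,1/2]^d$ that is a union of cells.

**Lemma C.2.** *Suppose there are $2J$ disjoint boxes whose sides are all at least $s$. Then there is a layout with $J$ pairs, atomic if every box is a single cell. It has $P_v,P'_v\in\mathcal F$ for all $v\in\mathcal V$ whenever*
$$\tau\le\tau_0:=\min\Big\{\frac1{2L},\ \frac n{4LJ},\ \frac{ns^{\beta+d}}{2(d+1)L}\Big\}.$$

*Proof.* In each box, place the density
$$(d+1)s^{-d}\big(1-2\|x-x_0\|_\infty/s\big)_+,$$
where $x_0$ is the center of the box. These are the $\phi_{j,\pm}$.

Let $U$ have density $16(1/4-|x_1-3/4|)_+$, and let $\xi=4(x_1-3/4)$. Then $U$ gives no mass to the boxes. Under $U$, the law of $\xi$ is triangular on $[-1,1]$, so $\mathbb E_U|\xi|=1/3$.

The densities of $U$ and $U'$ are $32$-Lipschitz. For $v\in\mathcal V$, the weighted sum of the bumps takes values in $[0,s^\beta/2]$ and is $s^{\beta-1}$-Lipschitz, so its Hölder constant is at most one. Each mixture thus has Hölder constant at most $33\le H$. ∎

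*Proof of Theorem V.1.* Part (a) follows from Lemma C.1.

For (b), use the cells inside $[0,1/2]^d$ as boxes, with $s=1/G$ and $L=16$. Since $G$ is large, we may take $J\ge cG^d$. Then
$$J\tau_0\ge c\min\{G^d,\,nG^{-\beta}\}.$$
This is at least $C_{16}n\varepsilon^2$ if the constant in the theorem is small enough. Apply Proposition III.1(a) with $\tau=\tau_0$.

For (c), the difference of two densities in $\mathcal F$ oscillates by at most $2HG^{-\beta}$ on each cell. Binning therefore reduces their total variation distance by at most $HG^{-\beta}\le\varepsilon/2$. Apply Theorem IV.2 with separation $\varepsilon/2$. ∎

*Proof of Theorem V.2.* By Lemma C.1, we may assume that on every axis the intervals of length at least $\delta$ have total length below $1/100$. Put
$$\gamma=\frac1{2(\beta+d)},\qquad s=\varepsilon^{1/\beta+\gamma},\qquad\text{so that}\qquad s^{\beta+d}=\varepsilon^{3/2+d/\beta}.$$
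Call a grid interval *wide* if its length is at least $s$. We claim that on each axis, $[0,1/2]$ contains at least one of the following:

1. $1/(60\delta)$ or more wide intervals;
2. $1/(13s)$ or more disjoint unions of consecutive intervals, each of length at least $s$.

Suppose first that the wide intervals overlapping $[0,1/2]$ have total length above $1/36$. More than $(1/36-1/100)/\delta$ of them are then shorter than $\delta$, and at most one extends beyond $1/2$. This gives alternative 1 for small $\varepsilon$.

Otherwise, place $\lfloor1/(6s)\rfloor$ disjoint windows of length $3s$ in $[0,1/2]$. A wide interval of length $\ell$ overlaps at most $\ell/(3s)+2\le3\ell/s$ windows. At least $1/(12s)-1\ge1/(13s)$ windows therefore overlap no wide interval. The grid intervals contained in such a window have total length at least $s$. This gives alternative 2 and proves the claim.

*Case 1: alternative 1 holds on every axis.* Products of wide intervals are single cells. Lemma C.2 with $L=16$ gives an atomic layout with $J\ge c\,\varepsilon^{-d/\beta}$. With $\tau=\tau_0$,
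$$J\tau\ge c\min\{\varepsilon^{-d/\beta},\ n\varepsilon^{3/2}\}.\tag{14}$$
The right side is at least $C_{16}n\varepsilon^2$ if the constant in the theorem is small enough. Proposition III.1(a) applies.

*Case 2: alternative 2 holds on some axis.* Since $s\le\delta$, every other axis supplies at least $1/(60\delta)$ disjoint pieces of length at least $s$. Their products give enough boxes for a layout with
$$c\,\varepsilon^{-d/\beta-\gamma}\le J\le\varepsilon^{-d/\beta-\gamma}.$$
Choose $L\ge16$ with $(L+1)\gamma\ge\alpha+d/\beta+\gamma$, and set
$$\tau=\min\{\tau_0,\ (C_LmJ)^{-1/(L+1)}\}.$$
Because $m\le\varepsilon^{-\alpha}$, the second entry is at least $c\,\varepsilon^\gamma$. Hence (14) holds again, with a constant depending on $L$, and (5) follows as in Case 1. Proposition III.1(b) gives $\mathrm{err}(h)>1/7$. ∎
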